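# How Smooth Can Entanglement Be? Exact Identifiability Criteria for Smooth and Analytic Invertible Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Locatello et al. (2019) showed that every factorized prior with a density is preserved by bijections that entangle all of its factors. We determine how smooth such maps can be. We consider noiseless, invertible representations of $d\ge2$ independent scalar factors whose densities are positive almost everywhere on open intervals. For $1\le r\le\infty$, independence identifies the factors among $C^r$ representations if and only if at most one density is $C^{r-1}$ on some interval. Among real-analytic representations, it does so if and only if at most one density has a meromorphic score function. For uniformly rough Hölder densities on a cube, and representations with bounded distortion and curvature, we also show that total correlation bounds the recovery error away from the boundary, with the optimal exponent.

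## 1 Introduction

A standard model of representation learning draws independent factors $z=(z_1,\dots,z_d)$ and produces an observation $x=G(z)$. The learner looks for an encoder whose outputs are again independent, hoping that each output describes one factor. Locatello et al. (2019, Theorem 1) proved that independence alone cannot ensure this. Every factorized density is preserved by infinitely many bijections whose Jacobian entries are all nonzero almost everywhere. They concluded that inductive biases are needed on both the model and the data.

Their maps are built from the marginal distribution functions, so they have one more derivative than the marginal densities. Encoders can be much smoother. A network with tanh or softplus activations is real-analytic, whatever data it is trained on. This raises two questions. Can the impossibility theorem be improved to give smoother maps? If not, is smoothness already a sufficient bias on the model?

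**Our contributions.** Throughout, representations are noiseless and invertible, and each factor has a density that is positive almost everywhere on an open interval.

- We characterize the priors for which the impossibility theorem holds with $C^r$ diffeomorphisms, for integer $r$, for $r=\infty$ and in the analytic class (Theorem 1). Outside a closed null set, the gain of one derivative cannot be improved for any prior.
- We give a necessary and sufficient condition for identifiability in every class $C^r$ with $1\le r\le\infty$, and in the analytic class (Theorem 2). The learner does not know the marginals, and the Jacobian need only be invertible.
- Under quantitative roughness and smoothness bounds on a cube, we prove a sharp inequality between total correlation and the recovery error away from the boundary (Theorem 3).

## 2 Other related work

Linear independent component analysis (ICA) is identifiable exactly when at most one source is Gaussian (Comon, 1994). Nonlinear ICA is not identifiable in general (Hyvärinen and Pajunen, 1999). Positive results usually add auxiliary variables (Khemakhem et al., 2020) or restrict the shape of the generator. Such restrictions include:

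- conformal or orthogonal Jacobians (Buchholz et al., 2022; Simon et al., 2026);
- sparse Jacobians (Zheng et al., 2022);
- piecewise affine maps with mixture priors (Kivva et al., 2022; Wu, 2026);
- near-isometries (Buchholz and Schölkopf, 2024; Nelson et al., 2026).

Closest in spirit is the work of Barin-Pacela et al. (2024). They use axis-aligned density discontinuities to recover *quantized* factors under a diffeomorphism. We also recall a recent preprint, by Manring and Huang, in which Laplace-like kinks identify analytic mixtures. That attribution is from memory, and we claim no novelty for the Laplace example. To our knowledge, no necessary and sufficient condition was known for any of the classes in Theorem 2.

Several of our tools are classical. Lemma 1 follows the regularity theory of functional equations (Járai, 2005), and Lemma 2 uses the elimination method of Abel (1823). Twists and divergence-free flows are familiar sources of counterexamples (Hyvärinen and Pajunen, 1999; Buchholz et al., 2022). We prove the versions we need.

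## 3 Setting

**Priors.** A *source* is a probability density $p_j$ that is positive almost everywhere on an open, possibly unbounded interval $I_j$. The factors have density $p=\prod_jp_j$ on $I=\prod_jI_j$, and $d\ge2$.

**Representations.** Let $r\in[1,\infty]\cup\{\omega\}$, where $C^\omega$ means real-analytic. Non-integer orders denote local Hölder classes. A *$C^r$ solution* is an injective $C^r$ map $f:I\to\mathbb R^d$ with everywhere invertible Jacobian such that $f(z)$ has independent coordinates. One should think of $f$ as the encoder composed with $G$.

A map is *disentangled* if, after permuting its outputs, each $f_j$ depends only on $z_j$. It is *completely entangled* if all entries of $Df$ are nonzero almost everywhere. The prior is *$C^r$-identifiable* if every $C^r$ solution is disentangled.

**Regularity of sources.** For $1\le r\le\infty$, let $R_r(p_j)$ be the largest open set on which $p_j$ agrees almost everywhere with a positive $C^{r-1}$ function.

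A subset of an open interval is *discrete* if it has no accumulation point in that interval. A source is *meromorphic* if both of the following hold:

1. It agrees almost everywhere with a positive analytic function outside a discrete set $Z_j$.
2. Its score $p_j'/p_j$ has a pole or a removable singularity at each point of $Z_j$.

Gaussian, uniform, gamma and histogram densities are meromorphic. The Laplace and triangular densities are not.

## 4 Key results

### 4.1 How smooth can the entangling maps be?

The proof of the first theorem is in Appendix B.

**Theorem 1.**

*(a) Let $r\in\{1,2,\dots,\infty\}$. A completely entangled $C^r$ diffeomorphism of $I$ preserving $p$ exists if and only if every $R_r(p_j)$ has full measure in $I_j$. This condition is also necessary for non-integer $r>1$.*

*(b) A completely entangled analytic diffeomorphism of $I$ preserving $p$ exists if and only if every source is meromorphic.*

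*In both equivalences, if one such map exists then infinitely many do.*

**Implications.** The almost-everywhere differentiability in the original theorem is essential. If even one source is continuous and nowhere differentiable, its conclusion cannot be achieved by a $C^2$ diffeomorphism.

### 4.2 When does smoothness identify the factors?

Excluding complete entanglement is much weaker than guaranteeing disentanglement. The next theorem, proved in Appendix C, says exactly when the guarantee holds.

**Theorem 2.**

*(a) For $1\le r\le\infty$, the prior is $C^r$-identifiable if and only if $R_r(p_j)$ is nonempty for at most one $j$.*

*(b) The prior is $C^\omega$-identifiable if and only if at most one source is meromorphic.*

Comon's theorem and the impossibility theorem are therefore the two ends of one scale. In each row below, identifiability holds exactly when at most one source is *exceptional*.

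| Class of maps | Exceptional sources | Reference |
|---|---|---|
| Linear | Gaussian | Comon (1994) |
| Analytic | Meromorphic | Theorem 2(b) |
| $C^r$ | $C^{r-1}$ on some interval | Theorem 2(a) |
| Homeomorphisms | All | Locatello et al. (2019) |

For example, suppose all sources are proportional to $e^{-|t|^\beta}$ with $\beta>0$. The prior is analytically identifiable exactly when $\beta$ is not an even integer. It is never $C^\infty$-identifiable.

For a second example, multiply smooth positive sources by $e^{\varepsilon W}$ and normalize, where $W$ is bounded, continuous and nowhere differentiable. The resulting prior is $C^2$-identifiable for every $\varepsilon>0$.

**Implications.** Smooth maps and sufficiently irregular factors form a sufficient pair of inductive biases. The second example also shows that identifiable priors come arbitrarily close to the Gaussian, so a uniform guarantee needs a quantitative assumption.

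### 4.3 Can total correlation certify disentanglement?

The total correlation $\mathrm{TC}(f(z))$ is the Kullback–Leibler divergence of the law of $f(z)$ from the product of its marginals. It requires no labels. Fix $\alpha\in(0,1)$ and $K\ge2$, let $I=(0,1)^d$, and assume:

- **(R)** Each $\log p_j$ is continuous on $[0,1]$, and its oscillation on every subinterval $X$ lies between $K^{-1}|X|^\alpha$ and $K|X|^\alpha$.
- **(S)** The map $f:[0,1]^d\to\mathbb R^d$ is $C^1$ and $K$-bi-Lipschitz, and $Df$ is $K$-Lipschitz.

Weierstrass functions with a large frequency ratio give examples of (R) (Falconer, 2003, Chapter 11). The outputs of $f$ are no longer assumed independent. The following theorem is proved in Appendix D.

**Theorem 3.** *Assume (R) and (S), and let $0<\delta<1/2$. There are a permutation $\pi$ and strictly monotone functions $\chi_j$ such that*
$$
\sum_{j=1}^d\mathbb E\Big[\big|z_j-\chi_j(f_{\pi(j)}(z))\big|^{2\alpha}\,\mathbf 1_{z\in[\delta,1-\delta]^d}\Big]\le C\,\mathrm{TC}(f(z)),
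$$
*where $C$ depends only on $d,\alpha,K,\delta$.*

*Conversely, for every prior satisfying (R), there are $c>0$ and maps satisfying (S) with $0<\mathrm{TC}(f(z))\to0$ for which the left side is at least $c\,\mathrm{TC}(f(z))$ for all $\pi$ and $\chi_j$.*

**Implications.** Under these assumptions, the interior error in $L^{2\alpha}$ is $O(\mathrm{TC}^{1/(2\alpha)})$, and this exponent is optimal. Locatello et al. found total correlation unhelpful for model selection. There is no conflict, since their factors are uniform on finite grids and do not satisfy (R).

## 5 Conclusions

In the noiseless invertible setting, the regularity of the marginals decides exactly when smoothness removes the ambiguity of unsupervised disentanglement. Two directions remain open.

**Lipschitz representations.** Our proofs use continuity of the Jacobian, so they do not cover ReLU networks or general bi-Lipschitz maps.

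**Noise and finite samples.** All three theorems concern population distributions. Noise and sampling hide the fine structure of a density, and we have not quantified that cost.

## A Entanglement forces regularity

Let $f$ be a solution, and let $q_i$ be the density of $f_i(z)$. The joint density of $f(z)$ is positive almost everywhere on the open set $f(I)$. Hence $q_i$ is positive almost everywhere on the open interval $f_i(I)$.

Choose finite Borel versions of $g_j=\log p_j$ and $h_i=\log q_i$. The change of variables formula gives
$$
\sum_jg_j(z_j)-\sum_ih_i(f_i(z))=\log|\det Df(z)|\quad\text{a.e.}\tag{1}
$$
We study equations of the general form
$$
\sum_{m=1}^nF_m(\varphi_m(z))=A(z)\quad\text{a.e.},\tag{2}
$$
where the $F_m$ are finite Borel functions. No integrability is assumed.

**Lemma 1.** *Let $1\le r\le\infty$. Suppose (2) holds near $z^0$, with $\varphi_m\in C^r$ and $A\in C^{r-1}$, and the gradients $\nabla\varphi_m(z^0)$ are nonzero and pairwise linearly independent. Then each $F_m$ agrees almost everywhere near $\varphi_m(z^0)$ with a $C^{r-1}$ function.*

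*Proof.* Fix $m$. After a $C^r$ change of coordinates, we have $z=(t,y)$ and $\varphi_m=t$. For $k\ne m$, independence of the gradients gives $\nabla_y\varphi_k(z^0)\ne0$. Let $t$ range over a small interval $T$ around $t^0$. Draw $y$ from a smooth density $\psi$ supported in a small ball around $y^0$.

Suppose, say, that $\partial_{y_1}\varphi_k(z^0)\ne0$, and write $y=(y_1,y')$. Solving $u=\varphi_k(t,y)$ gives a $C^r$ function $y_1=Y(t,u,y')$. Thus $\varphi_k(t,y)$ has density
$$
\kappa_k(t,u)=\int\psi(Y(t,u,y'),y')\,|\partial_uY(t,u,y')|\,dy',
$$
with the integrand extended by zero. This kernel is bounded and $C^{r-1}$ in $(t,u)$. It vanishes for $u$ outside a small interval around $\varphi_k(z^0)$.

Since each $F_k$ is finite, we can therefore choose $M$ such that
$$\Pr(|F_k(\varphi_k(t,y))|>M)<1/n\qquad\text{for all }k\ne m,\ t\in T.$$
For almost every $t$, equation (2) holds for almost every $y$. By a union bound, some such $y$ makes all the other terms at most $M$ in absolute value. Hence $|F_m(t)|\le nM+\sup|A|$.

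This applies to every $m$, so all the functions are essentially bounded near the relevant points. Shrink $T$ and the support of $\psi$ accordingly, and integrate (2) against $\psi$:
$$
F_m(t)=\int A(t,y)\psi(y)\,dy-\sum_{k\ne m}\int F_k(u)\kappa_k(t,u)\,du\quad\text{a.e.}
$$
The right side is $C^{r-1}$. ∎

**Lemma 2.** *Suppose (2) holds on $I$, with $A$ and all $\varphi_m$ analytic. Suppose that no $\nabla\varphi_m$ vanishes anywhere and that $d\varphi_m\wedge d\varphi_k\not\equiv0$ for $m\ne k$. Then each $F_m$ has a version that is analytic outside a discrete subset of $\varphi_m(I)$.*

*Proof.* We use the following observation twice. If $\Lambda\not\equiv0$ is analytic on $I$, the values $t$ for which $\Lambda$ vanishes on the entire level set $\{\varphi_m=t\}$ form a discrete set. Indeed, near any point take analytic coordinates $(t,y)$ with $\varphi_m=t$. Some $\Lambda(\cdot,y)$ is not identically zero, and its zeros do not accumulate.

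Apply this to $\Lambda=\prod_{m<k}|d\varphi_m\wedge d\varphi_k|^2$. By Lemma 1, each $F_m$ has a version that is $C^\infty$ outside a discrete set. We can therefore differentiate (2) on a dense open set.

We now eliminate every function except $F_1$. Consider a relation
$$
\sum_m\sum_{k=0}^{k_m}c_{m,k}(z)\,F_m^{(k)}(\varphi_m(z))=c(z)
$$
with analytic coefficients on $I$, whose leading coefficients $c_{m,k_m}$ are not identically zero. Equation (2) is such a relation.

For a suitable pair $a,b$, the vector field $X=(\partial_a\varphi_n)\partial_b-(\partial_b\varphi_n)\partial_a$ satisfies $X\varphi_n=0$ and $X\varphi_1\not\equiv0$. Put $c_*=c_{n,k_n}$ and apply the operator $c_*X-(Xc_*)$. This removes the leading term of $F_n$ and creates no new derivative of $F_n$. The new leading coefficient of $F_1$ is $c_*c_{1,k_1}X\varphi_1\not\equiv0$.

After at most $k_n+1$ steps, $F_n$ disappears. Repeating for $F_{n-1},\dots,F_2$ leaves
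$$
\sum_{k=0}^{\ell}c_k(z)F_1^{(k)}(\varphi_1(z))=c(z),\qquad c_\ell\not\equiv0.
$$
By continuity, this holds wherever $\varphi_1$ avoids the discrete singular set of $F_1$. By the observation, for $t$ outside a further discrete set, the level set $\{\varphi_1=t\}$ contains a point with $c_\ell\ne0$.

Restrict the relation to an analytic arc through that point, parametrized by $\varphi_1$. It becomes a nonsingular linear differential equation with analytic coefficients, so $F_1$ is analytic near $t$. The same argument applies to each $F_m$. ∎

Say that $f$ *isolates* factor $j$ if some $f_i$ depends only on $z_j$ throughout $I$.

**Lemma 3.** *Let $f$ be a $C^r$ solution that does not isolate factor $j$. If $1\le r\le\infty$, then $R_r(p_j)\neq\emptyset$. If $r=\omega$, then $p_j$ is meromorphic.*

*Proof for $1\le r\le\infty$.* The sets $E_i=\{z:\nabla f_i(z)\parallel e_j\}$ are closed in $I$. They are disjoint because $Df$ is invertible, and none equals $I$. Since $I$ is connected, they cannot cover it. Choose a ball that misses all of them.

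Consider each output $f_i$ in turn. If its gradient has two nonzero entries at some point of the ball, shrink the ball so that this holds throughout. Otherwise the gradient has exactly one nonzero entry at each point. By continuity its index $l$ is constant, so $f_i$ depends only on $z_l$ on the ball. Here $l\ne j$.

In (1), merge the term of each output of the second kind with the corresponding $g_l$. The remaining gradients are pairwise independent, and $g_j$ has not been changed. By Lemma 1, $g_j$ agrees almost everywhere with a $C^{r-1}$ function on some interval.

*Proof for $r=\omega$.* If $f_i=\phi(z_l)$ on $I$, then $g_l-h_i\circ\phi=\log|\phi'|$ almost everywhere, and the right side is analytic. Move all such pairs to the right side of (1). Lemma 2 applies to the remaining terms, which include $g_j$. Each remaining function is thus analytic outside a discrete singular set.

Let $t_0$ be a singular point of $g_j$, and put $S=\{z\in I:z_j=t_0\}$. At most one output is constant on $S$, since its gradient must be parallel to $e_j$ there. Every other remaining output, and every $z_l$ with $l\neq j$, is a nonconstant analytic function on $S$. Such a function takes values in a given discrete set only on a null subset of $S$.

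We can therefore choose $z^0\in S$ near which, off $S$, either
$$
g_j(z_j)=B(z)\qquad\text{or}\qquad g_j(z_j)-h_i(f_i(z))=B(z),
$$
with $B$ analytic in a full neighborhood of $z^0$. In the first case, the singularity is removable.

In the second case, choose $l\ne j$ with $\partial_lf_i\not\equiv0$, which is possible because $j$ is not isolated. The field $X=(\partial_lf_i)\partial_j-(\partial_jf_i)\partial_l$ annihilates $f_i$. Hence
$$
(\partial_lf_i)(z)\,g_j'(z_j)=XB(z)
$$
on both sides of $S$. Fix the other coordinates near $z^0$ so that $\partial_lf_i$ is not identically zero as a function of $z_j$. Then $g_j'$ is a quotient of two functions analytic at $t_0$. ∎

## B Proof of Theorem 1

We first construct the analytic maps.

**Lemma 4.** *Let $E$ index at least two meromorphic sources. There is a flow $f^\tau$ of analytic diffeomorphisms of $I$ preserving $p$ such that, for all small $\tau>0$, we have $\partial_jf_i^\tau\neq0$ almost everywhere for all $i,j\in E$.*

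*Proof.* For $j\in E$, let $\sigma_j$ be the meromorphic score and fix $t_j\in I_j\setminus Z_j$. By the Weierstrass theorem on prescribed zeros, there is an analytic $W_j\not\equiv0$ on $I_j$ that vanishes on $Z_j$, vanishes at least to second order at $t_j$, and makes $W_j\sigma_j$ analytic.

Whitney (1934) showed that a $C^1$ function on an open set can be approximated by an analytic one, together with its derivative, within any positive continuous tolerance. Apply this to a partition of unity summed with small positive weights. It gives a positive analytic $\lambda_j$ with $\lambda_j+|\lambda_j'|$ below any prescribed positive continuous function. Put
$$
a_j=W_j\lambda_j,\qquad b_j=a_j'+a_j\sigma_j=W_j\lambda_j'+(W_j'+W_j\sigma_j)\lambda_j.
$$
Both functions are analytic. Choose $\lambda_j$ so that $|a_j(t)|\le\min\{1,\operatorname{dist}(t,\partial I_j)\}$ and $|b_j|\le1$.

Outside $Z_j$ we have $(a_jp_j)'=b_jp_j$. Also $b_j(t_j)=0$. If $b_j$ were constant, then $a_jp_j$ would be constant, and hence zero, near $t_j$. This is impossible, so $b_j'\not\equiv0$.

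Define
$$
\xi_i(z)=a_i(z_i)\sum_{l\in E}\operatorname{sign}(l-i)\,b_l(z_l)\quad(i\in E),
$$
and $\xi_i=0$ for $i\notin E$. The bounds on $a_i,b_l$ and Grönwall's inequality prevent trajectories from leaving $I$ in finite time. The flow $f^\tau$ therefore consists of analytic diffeomorphisms.

Each hyperplane $z_i=t$ with $t\in Z_i$ is invariant, so the open cells between these hyperplanes are invariant too. On each cell,
$$
\sum_{i\in E}\partial_i(p\,\xi_i)=p\sum_{i,l\in E}\operatorname{sign}(l-i)\,b_ib_l=0.
$$
By Liouville's theorem the flow preserves $p$.

Finally, $Df^\tau=\mathrm{Id}+\tau D\xi+O(\tau^2)$ locally, and $\partial_j\xi_i=\pm a_ib_j'\not\equiv0$ for distinct $i,j\in E$. For small $\tau>0$, each required entry is thus an analytic function that is not identically zero. Its zero set is null. ∎

**Part (b).** A completely entangled map isolates no factor, so Lemma 3 gives necessity. Lemma 4 with $E=\{1,\dots,d\}$ gives the infinite family.

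**Part (a), necessity.** At a point where all Jacobian entries are nonzero, the $2d$ gradients in (1) are pairwise independent. By Lemma 1, that point belongs to $\prod_jR_r(p_j)$. This product therefore has full measure. The argument does not require $r$ to be an integer.

**Part (a), sufficiency.** Let $b(x)=\prod_i\exp(-1/(x_i(1-x_i)))$ on $(0,1)^d$, and let $b=0$ elsewhere. The field $\xi_i=\sum_l\operatorname{sign}(l-i)\partial_lb$ is smooth, divergence-free and analytic in the open cube. Each $\xi_i$ is nonzero and compactly supported, so no $\partial_j\xi_i$ vanishes identically. As in Lemma 4, its volume-preserving flow $H_\tau$ is completely entangled on the cube for small $\tau>0$.

Write the open set $\prod_jR_r(p_j)$ as a union of closed cubes $Q_1,Q_2,\dots$ with disjoint interiors. Rescaled marginal distribution functions give a coordinatewise $C^r$ diffeomorphism $\Phi_n$ from a neighborhood of $Q_n$ to a neighborhood of $[0,1]^d$. It sends the conditional prior on $Q_n$ to the uniform law.

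Let $f^{(n)}=\Phi_n^{-1}\circ H_{\tau_n}\circ\Phi_n$ on $Q_n$, and let it be the identity elsewhere. This is a $C^r$ map preserving $p$. As $\tau_n\to0$, it tends to the identity in $C^k$ for every finite integer $k\le r$. Choose $\tau_n>0$ so small that
$$
\|f^{(n)}-\mathrm{id}\|_{C^{\min(r,n)}}\le2^{-n-1}.
$$
Then $f=\mathrm{id}+\sum_n(f^{(n)}-\mathrm{id})$ is $C^r$ and satisfies $\|Df-\mathrm{Id}\|\le1/2$. It maps each $Q_n$ bijectively to itself, fixes all other points and preserves $p$. Since $D\Phi_n$ is diagonal, $f$ is completely entangled. Varying $\tau_1$ gives infinitely many maps. ∎

## C Proof of Theorem 2

**Sufficiency.** Suppose at most one source is exceptional, and let $f$ be a solution. By Lemma 3, $f$ isolates at least $d-1$ factors. After relabeling,
$$
f(z)=(\phi_1(z_1),\dots,\phi_{d-1}(z_{d-1}),f_d(z)),
$$
with each $\phi_j$ strictly monotone. Hence $f_d(z)$ is independent of $z'=(z_1,\dots,z_{d-1})$.

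Invertibility of $Df$ implies that $\partial_df_d$ has a constant sign, which we may take to be positive. For almost every $z'$, the increasing map $f_d(z',\cdot)$ sends $p_d$ to $q_d$. It therefore equals $Q_d^{-1}\circ P_d$, where $P_d$ and $Q_d$ are the strictly increasing distribution functions. By continuity this holds for every $z'$, so $f$ is disentangled.

**Necessity.** Suppose sources 1 and 2 are exceptional. For $r=\omega$, apply Lemma 4 with $E=\{1,2\}$.

For $1\le r\le\infty$, choose an open rectangle in $R_r(p_1)\times R_r(p_2)$. The two distribution functions map it by a $C^r$ diffeomorphism $\Phi$ onto a rectangle carrying Lebesgue measure. Choose a closed disc inside the latter.

Let $H$ rotate each concentric circle of the disc by a smoothly varying angle, equal to $\pi/4$ near the center and to zero near the boundary. Extend $\Phi^{-1}\circ H\circ\Phi$ by the identity, and leave the other factors fixed. This is a $C^r$ solution that is not disentangled. ∎

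## D Proof of Theorem 3

Constants $c,C>0$ depend only on $d,\alpha,K,\delta$. We first show that a shift of a rough function is visible at the scale of the shift.

**Lemma 5.** *There are an integer $N$ and $c_0>0$, depending only on $\alpha,K$, with the following property. Let $g$ satisfy the oscillation bounds in (R), and let $\theta\ne0$. If $X$ is a closed interval of length $N|\theta|$ with $X\cup(X+\theta)\subset[0,1]$, then $\Delta=g(\cdot+\theta)-g$ has oscillation at least $c_0|\theta|^\alpha$ on $X$.*

*Proof.* By reflection assume $\theta>0$. Choose integers $m\le N$ with $m^\alpha\ge2K^2$ and $N^{\alpha-1}\le1/(2m)$.

A subinterval of $X$ of length $m\theta$ contains points $x<x'$ with $|g(x')-g(x)|\ge2K\theta^\alpha$. Put $k=\lfloor(x'-x)/\theta\rfloor\le m$. The upper bound in (R) gives $|g(x+k\theta)-g(x)|\ge K\theta^\alpha$. Hence $|\Delta|\ge K\theta^\alpha/m$ somewhere on $X$.

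Now average $\Delta$ over $N$ points spaced by $\theta$, starting at the left endpoint of $X$. The sum telescopes, so the average has absolute value at most $KN^{\alpha-1}\theta^\alpha\le K\theta^\alpha/(2m)$. Thus $c_0=K/(2m)$ works. ∎

**Step 1: reduction to nearly disentangled maps.** For each $\eta>0$ there is $\varepsilon>0$, depending only on $\eta,d,\alpha,K$, with the following property. If $\mathrm{TC}(f(z))\le\varepsilon$, then $f$ is within $\eta$ in $C^1$ of a disentangled map $f^0$ satisfying (S).

Otherwise, take a sequence of counterexamples with total correlation tending to zero, translated so that $f(0)=0$. By Arzelà–Ascoli, along a subsequence the maps converge in $C^1$ and the log-densities converge uniformly. The limits satisfy (R) and (S). By lower semicontinuity of relative entropy, the limit has independent outputs.

The limit map is therefore a $C^{1+s}$ solution for any $s\in(\alpha,1)$. By (R), no limit source is $C^s$ on any interval. Theorem 2 makes the limit disentangled, which is a contradiction.

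We fix a small $\eta$ below. If $\mathrm{TC}(f(z))>\varepsilon$, the inequality is immediate by choosing $\chi_j$ with values in $(0,1)$. So assume that $f^0$ exists, and permute the outputs so that $f_j^0$ depends on $z_j$.

Let $B$ be the box $f^0([\delta/4,1-\delta/4]^d)$. For small $\eta$, it meets $f(I)$ and misses $f(\partial I)$, so $B\subset f(I)$. By (S), the inverse $w=f^{-1}$ is within $C\eta$ of $(f^0)^{-1}$ in $C^1(B)$. On $B$, the density $q$ of $f(z)$ satisfies
$$
\log q(u)=\sum_lg_l(w_l(u))+\log|\det Dw(u)|,\qquad c\le q\le C.\tag{3}
$$
The last term is $C$-Lipschitz.

**Step 2: total correlation controls mixed differences.** Fix $j$ and write $B=T\times V$, where $T$ is the $j$th side. For $v,v'\in V$, set
$$
D_{v,v'}(t)=\log q(t,v')-\log q(t,v).
$$
Let $\bar q$ be the product of the marginals of $q$, and put $e=\log(q/\bar q)$. The difference $D_{v,v'}(t)-D_{v,v'}(t')$ is bounded by $C$, and it is a signed sum of four values of $e$. Its square is therefore at most $C$ times the sum of $\min(1,e^2)$ over those four points.

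Since $q\ge c$, we have $\min(1,e^2)\le C(\sqrt q-\sqrt{\bar q})^2$. Also $\int(\sqrt q-\sqrt{\bar q})^2\le\mathrm{TC}(f(z))$. Consequently,
$$
\int_{V^2}\int_{T^2}|D_{v,v'}(t)-D_{v,v'}(t')|^2\le C\,\mathrm{TC}(f(z)).\tag{4}
$$

**Step 3: mixed differences control entanglement.** Fix $v,v'$ and abbreviate $D=D_{v,v'}$. Put
$$
x(t)=w_j(t,v),\qquad\theta(t)=w_j(t,v')-w_j(t,v).
$$
For small $\eta$, Step 1 gives
$$
|x'|\ge\frac1{2K},\qquad|\theta|+|\theta'|\le C\eta,\qquad|\partial_tw_l|\le C\eta\quad(l\ne j).
$$

Let $T'=f_j^0([\delta/2,1-\delta/2])$, and take $t_0\in T'$ with $\theta_0=\theta(t_0)\ne0$. Let $S$ be the interval centered at $t_0$ with radius $KN|\theta_0|$. For small $\eta$, we have $S\subset T$, and both $x(S)$ and $x(S)+\theta_0$ lie in $[0,1]$. The length of $x(S)$ is at least $N|\theta_0|$.

On $S$ we have $|\theta-\theta_0|\le C\eta|\theta_0|$. Thus (3) and (R) give
$$
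D(t)=g_j(x(t)+\theta_0)-g_j(x(t))+\text{const}+O\big((\eta^\alpha+\eta^{1-\alpha})|\theta_0|^\alpha\big).
$$
The first error term covers the variation of $\theta$ and the sources $l\ne j$. The second covers the Jacobian term, using $|\theta_0|\le C\eta$.

By Lemma 5, for small $\eta$ the oscillation of $D$ on $S$ is at least $c_0|\theta_0|^\alpha/2$. The function $D$ is $\alpha$-Hölder with constant $C$. Hence, for any constant $a$, we have $|D-a|\ge c|\theta_0|^\alpha$ on a subinterval of $S$ of length $c|\theta_0|$. Therefore
$$
\int_S|D-a|^2\ge c|\theta_0|^{1+2\alpha}.
$$

By the Vitali covering lemma, there are disjoint intervals $S_n$ of this form whose fivefold dilates cover $\{t\in T':\theta(t)\ne0\}$. Let $\theta_n$ be the value of $\theta$ at the center of $S_n$. For small $\eta$, we have $|\theta|\le2|\theta_n|$ on the part of the dilate that lies in $T$. Summing gives
$$
\int_{T'}|\theta|^{2\alpha}\le C\sum_n|\theta_n|^{1+2\alpha}\le C\int_T|D-a|^2.
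$$

Take $a=D(t')$, average over $t'\in T$, and integrate over $v,v'$. By (4),
$$
\int_{V^2}\int_{T'}|w_j(t,v)-w_j(t,v')|^{2\alpha}\le C\,\mathrm{TC}(f(z)).
$$
Choose $v'$ for which the integral over $(t,v)$ is at most its average. Set $\chi_j=w_j(\cdot,v')$, extended strictly monotonically outside $T$. For small $\eta$, we have $f([\delta,1-\delta]^d)\subset T'\times V$. Since $q\le C$, summing over $j$ proves the inequality.

**Step 4: sharpness.** Let $\xi$ be a smooth divergence-free field, compactly supported in $(\delta,1-\delta)^d$, with $\xi_1\not\equiv0$. Its flow $f^\tau$ satisfies (S) for small $\tau$. The output density is $q_\tau=p\circ f^{-\tau}$, so (R) gives $|q_\tau/p-1|\le C\tau^\alpha$. Since $p$ is a product density,
$$
\mathrm{TC}(f^\tau(z))\le D_{\mathrm{KL}}(q_\tau\|p)\le\int(q_\tau/p-1)^2p\le C\tau^{2\alpha}.
$$

The first coordinate of the inverse is $w_1(u)=u_1-\tau\xi_1(u)+O(\tau^2)$. If $\pi(1)\ne1$, the recovery error for $z_1$ is therefore bounded below by a positive constant.

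If $\pi(1)=1$, choose two small boxes in the inner cube that are translates of each other and have the same first side. Choose them so that $|\xi_1|\ge c$ on one and $\xi_1=0$ on the other. At corresponding points, $w_1$ differs by at least $c\tau/2$, whereas $\chi_1(u_1)$ is the same. One of the two errors is thus at least $c\tau/4$.

In both cases the left side of the theorem is at least $c\tau^{2\alpha}$, and hence at least a constant multiple of the total correlation. The inequality already proved shows that this total correlation is positive. ∎
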